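# Protected Buy-at-Bulk Network Design by Cutting Two Tours

Claude

*Autonomous unpublished manuscript*

We give short proofs of the approximation guarantees of Antonakopoulos, Chekuri, Shepherd and Zhang for single-cable buy-at-bulk network design, in which every demand is routed on two internally node-disjoint paths of an undirected graph. For a single sink, we cut the depth-first tours of two independent trees into pieces that each carry at most one cable's worth of demand. This gives a 12 approximation, where the original analysis gives 71. For $h$ arbitrary pairs, we round one linear program by growing balls and applying the single-sink routine within each ball. This gives an $O(\log h)$ approximation, where the original ratio is $O(\log^3 h)$. Both algorithms are deterministic and allow arbitrary demand values. Apart from textbook facts, we use only the 2 approximation of Fleischer, Jain and Williamson for the uncapacitated problem, as the original proofs do.

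*Key words:* Buy-at-bulk; 1+1 protection; independent trees; tour partitioning; approximation algorithms

## 1. Introduction.

Capacity in an optical network is bought in large fixed units, and traffic must survive the loss of a link or a site. Under *1+1 protection*, each demand reserves its full bandwidth on two disjoint paths. Antonakopoulos, Chekuri, Shepherd and Zhang [3] gave the first approximation algorithms for designing such networks. Our purpose is to derive their guarantees by simpler arguments.

An instance consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, a cable capacity $\mu$, and $h$ pairs $s_it_i$ of distinct nodes with demands $\mathsf{dem}(i)$. The *weight* of pair $i$ is $w_i=\mathsf{dem}(i)/\mu$. Two internally node-disjoint paths between $s_i$ and $t_i$ form a simple cycle, so a *routing* chooses one such cycle for each pair. We assume that these cycles exist. We also assume that $w_i>0$, since a zero demand can be routed for free.

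The *load* $b_e$ of an edge is the total weight of the pairs whose cycles use it. In the *single-cable* model, a routing costs $\sum_e c_e\lceil b_e\rceil$, and OPT denotes the least cost of a routing. The ceiling function is subadditive, so we may route several sets of pairs separately and add up the cost bounds.

We write $c(H)$ for the total edge cost of a subgraph $H$. We write $d(u,v)$ for the least cost of a cycle through $u$ and $v$, which is found by a min-cost flow computation. Logarithms are to base 2. Subdividing an edge into two edges of half the cost does not change the problem, so we take $G$ to be simple. Besides Menger's theorem, we use three elementary facts about 2-connected graphs (which have at least three nodes):

- Any two nodes of such a graph lie on a common cycle.
- Subdividing an edge preserves 2-connectivity.
- The union of two such graphs with at least two common nodes is 2-connected.

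### 1.1 Results.

All results concern the single-cable model with arbitrary demands, and all algorithms run in deterministic polynomial time.

When the pairs share a sink, we obtain a 12 approximation (Theorem 2.1), and we bound the integrality gap of the natural relaxation by 16 (Theorem 2.2). These imply Theorems 2.1 and 2.2 of [3], whose proofs give the constants 71 and $284/3$.

For arbitrary pairs we obtain an $O(\log h)$ approximation, relative to the same relaxation (Theorem 3.1). This implies the $O(\log^3 h)$ bound in Theorem 3.4 of [3], as well as the $O(\log^2 h)$ bound conjectured in that paper.

Edge-disjoint protection reduces to node-disjoint protection [3], so we treat only the latter. We do not reprove the conditional reduction for more general cost functions in [3, Section 3.4].

### 1.2 Overview of algorithmic ideas.

For a single sink we keep the plan of [3]. We buy a cheap subgraph with the required connectivity, gather demand at *centers*, and give each center its own cycle to the sink. The difficulty is to ensure that no single node separates a terminal from all of its centers. In [3] this takes a local search over four kinds of clusters, three routing phases with balanced separators and auxiliary centers, and a fractional rerouting argument to pay for the centers.

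We replace all of this by one observation. Two walks from a terminal to its centers need not be disjoint for them to be useful: on the depth-first tour of a tree, a node can appear both before and after a terminal only if it is an ancestor of that terminal. Thus only an ancestor can cut the terminal off from both the previous center and the next one. We use two trees in which the terminal has no common proper ancestor except the sink. This argument works for *any* choice of centers, so we can place them at regular intervals of demand.

For arbitrary pairs, [3] proves that a junction-structure of low density exists, approximates the best one through a density LP, and iterates as in set cover. Each step loses a logarithm, and arbitrary demands need a further reduction. We instead solve the relaxation once and sort the pairs into $O(\log h)$ classes by fractional length. Within a class we grow balls of radius $O(\log h)$. The first logarithm multiplies only the fixed cost and the second only the incremental cost, so the two losses add.

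### 1.3 Related work.

Unprotected buy-at-bulk was studied by Salman et al. [17] and by Awerbuch and Azar [5]. Andrews [2] proved super-constant hardness for its multi-commodity version. Gholami and Hajiaghayi [10] recently obtained an $O(\log h)$ approximation for the unprotected problem with non-uniform costs.

With protection, the closest work is [3]. Chekuri and Korula [7] give super-constant ratios for single-sink problems with several cable types or higher connectivity. Gupta, Krishnaswamy and Ravi [11] give a polylogarithmic ratio for uniform costs and two edge-disjoint paths. Chekuri and Jain [6] give a polylogarithmic ratio for general costs and two node-disjoint paths; we know that result only through its statement. We are not aware of another proof of the two main guarantees of [3], or of an earlier $O(\log h)$ bound for the protected multi-commodity problem.

The individual tools below are known.

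- Independent trees are due to Itai and Rodeh [13], who build them from the $st$-numberings of Lempel, Even and Cederbaum [15]. We include the short construction.
- Cutting a tour at evenly spaced points and averaging over the offset comes from vehicle routing [12, 1].
- Discarding the long routes of a fractional solution is the filtering of Lin and Vitter [16]. This step and the direct routing of very cheap pairs also appear in [10].
- Ball growing goes back to Awerbuch [4], and its use with LP volume to [14, 9].
- From [3] we take the relaxation, the lower bounds, the use of centers, and the idea of reaching a junction through cycles that share an edge.

Our contribution is the way these tools are combined, in particular Proposition 2.1 and Lemma 3.1.

## 2. Single-sink buy-at-bulk with protection.

Here the pairs are $st_1,\dots,st_h$. Several terminals may occupy the same node. By subdividing the edges at $s$, we assume that no terminal is adjacent to $s$. The algorithm has three steps.

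- **Connectivity:** Find a cheap subgraph $H$ in which every terminal lies on a cycle with $s$, and two tours in $H$.
- **Clustering:** Choose centers along each tour, so that the terminals between consecutive centers weigh at most 1 in total.
- **Routing:** Route each terminal using the pieces of the two tours on which it lies, and the cheapest cycles joining the ends of those pieces to $s$.

A *tour* is a walk from $s$ back to $s$ that visits every terminal. A node $z$ *encloses* a terminal $t$ on a tour if the tour visits $z$ both before and after its first visit to $t$. Two tours are *independent* if, for every terminal $t$, no node $z\notin\{s,t\}$ encloses $t$ on both. Feasibility of the routing rests on the following statement.

**Proposition 2.1** *Let $W_1,W_2$ be independent tours and let $t$ be a terminal. For $k=1,2$, let $P_k$ be a subwalk of $W_k$, possibly without edges, that includes the first visit to $t$. Suppose a subgraph $F$ contains $P_1$ and $P_2$ and, for each end $v\ne s$ of these walks, a cycle through $v$ and $s$. Then $F$ contains a cycle through $t$ and $s$.*

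*Proof.* Let $z\notin\{s,t\}$, and choose $k$ such that $z$ does not enclose $t$ on $W_k$. The first visit to $t$ splits $P_k$ into two parts, one of which avoids $z$. That part joins $t$ to an end $v\neq z$ of $P_k$. Either $v=s$, or $v$ lies on a cycle of $F$ with $s$, and a cycle stays connected when one node is deleted. Hence $t$ and $s$ are connected in $F-z$. Since they are not adjacent, Menger's theorem gives the required cycle. □

### 2.1 Connectivity.

We use the following published result, stated for arbitrary pairs. For disjoint node sets $X,Y$, let $\delta(X,Y)$ be the set of edges between them.

**Theorem A** (Fleischer, Jain and Williamson [8]) *Given a graph with non-negative edge costs and a set of node pairs, each lying on a cycle, one can find in polynomial time a subgraph $H$ that contains a cycle through each pair. Its cost is at most twice the minimum of $\sum_e c_ex_e$ over all $x\in[0,1]^E$ such that*
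$$\sum_{e\in\delta(X,Y)}x_e\ \ge\ 2-|V\setminus(X\cup Y)|$$
*whenever $X,Y\subseteq V$ are disjoint and some pair has one node in each.*

We apply it in the following form.

**Corollary 2.1** *Suppose each pair $i$ has a random cycle $R_i$ through it with $\Pr[e\in R_i]\le y_e$ for every edge $e$. Then the subgraph of Theorem A satisfies $c(H)\le 2\sum_e c_ey_e$.*

*Proof.* Let pair $i$ have one node in $X$ and one in $Y$. Each of the two paths forming $R_i$ uses an edge of $\delta(X,Y)$ or an internal node outside $X\cup Y$. So $R_i$ has at least $2-|V\setminus(X\cup Y)|$ edges in $\delta(X,Y)$. Taking expectations shows that $x_e=\min\{y_e,1\}$ is feasible. □

In particular, the cycles of an optimal routing show that $c(H)\le 2\,\mathrm{OPT}$. The tours come from the next lemma, which is proved in Section 2.5.

**Lemma 2.1** *If every terminal lies on a cycle with $s$ in $H$, then one can find in polynomial time two independent tours in $H$, each of which traverses every edge at most twice.*

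### 2.2 Clustering.

Choose $\theta$ uniformly from $[0,1)$, and call the points of $\theta+\mathbb Z$ *marks*. Treat each of the two tours $W_k$ as follows.

List the terminals in order of first visit, breaking ties arbitrarily. In this order, give them consecutive half-open intervals of the real line, starting at 0, where the interval of $t_i$ has length $w_i$. Let $m_i^k$ be the number of marks in the interval of $t_i$. Then
$$\mathbb E[m_i^k]=w_i. \tag{1}$$

Call $t_i$ a *center* of $W_k$ if $m_i^k\ge1$. A *cluster* is a maximal run of non-centers in the list. Its intervals form a single interval without a mark, so its weight is at most 1.

Cut $W_k$ at the first visits to its centers. The *segment* of a cluster is the piece running from the preceding center to the following one. If either center is missing, the start or the end of the tour takes its place. The segment includes the first visit to every terminal of the cluster, and different clusters receive different pieces.

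### 2.3 Routing.

The next lemma is stated for an arbitrary subgraph $H$, because it is used again in Section 3.

**Lemma 2.2** *Given any subgraph $H$ in which every terminal lies on a cycle with $s$, one can find in polynomial time a routing in $G$ of cost at most*
$$4\,c(H)+4\sum_i w_i\,d(s,t_i).$$

*Proof.* Take the tours of Lemma 2.1 and cluster them as above. Let $Q_i$ be a cheapest cycle of $G$ through $s$ and $t_i$. If $t_i$ is a center of $W_k$, put $F_i^k=Q_i$. Otherwise, let $F_i^k$ consist of the segment of its cluster together with the cycles $Q_j$ of the at most two centers next to that cluster.

By Proposition 2.1, $F_i^1\cup F_i^2$ contains a cycle through $t_i$ and $s$. (When $t_i$ is a center of $W_k$, the walk $P_k$ is just the first visit to $t_i$.) Route $t_i$ on that cycle.

For each $k$, install one cable for every edge traversal of $W_k$, and $2m_j^k$ cables along each $Q_j$. These cables suffice even if every $t_i$ reserves $w_i$ on all of $F_i^k$:

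- A segment is reserved by one cluster, of weight at most 1.
- The cycle $Q_j$ of a center is reserved by $t_j$ and the clusters next to it. Their intervals form one interval with exactly $m_j^k$ marks, so their total weight is at most $m_j^k+1\le 2m_j^k$.

The routing therefore costs at most
$$4\,c(H)+2\sum_j (m_j^1+m_j^2)\,d(s,t_j).$$
By (1), the expectation of this quantity is the claimed bound. As a function of $\theta$, it changes only at the fractional parts of the $O(h)$ interval endpoints. We can thus find the best $\theta$ by enumeration. □

Dropping the ceilings from the cost of an optimal routing shows that $\sum_i w_i\,d(s,t_i)\le \mathrm{OPT}$. Together with $c(H)\le2\,\mathrm{OPT}$, this gives:

**Theorem 2.1** *Single-sink, single-cable buy-at-bulk with node-disjoint 1+1 protection has a deterministic polynomial-time 12 approximation.*

### 2.4 LP relaxation and its integrality gap.

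We state the relaxation of [3] for arbitrary pairs. Let $\mathcal Q_i$ be the set of cycles through $s_i$ and $t_i$.

$$
\begin{aligned}
\min\quad & \sum_e c_ex_e+\sum_i w_i\sum_{Q\in\mathcal Q_i}c(Q)f_i(Q)\\
\text{s.t.}\quad & \sum_{Q\in\mathcal Q_i}f_i(Q)=1 && \forall i\\
& \sum_{Q\in\mathcal Q_i:\,e\in Q}f_i(Q)\le x_e && \forall i,\ \forall e\\
& x,f\ge0.
\end{aligned}
$$

Separation for the dual amounts to finding a cheapest cycle through two given nodes. Hence an optimal solution $(x,f)$ of polynomial support can be computed in polynomial time. Put
$$B=\sum_e c_ex_e,\qquad L_i=\sum_{Q\in\mathcal Q_i}c(Q)f_i(Q),\qquad \mathrm{LP}=B+\sum_i w_iL_i .$$
The two families of constraints give
$$d(s_i,t_i)\le L_i\le B. \tag{2}$$

The integer version of this program charges $c_e(1+b_e)$ for each used edge. This is the *fixed + incremental* (FI) cost of a routing. Since $1+b\le2\lceil b\rceil$ for $b>0$, the FI cost of a routing is at most twice its cable cost. In particular,
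$$\mathrm{LP}\le 2\,\mathrm{OPT}. \tag{3}$$

Corollary 2.1, with $R_i$ drawn from $f_i$, gives $c(H)\le2B$. By Lemma 2.2 and (2), the single-sink routing has cable cost at most $8B+4\sum_i w_iL_i\le 8\,\mathrm{LP}$. Therefore:

**Theorem 2.2** *On single-sink instances with single-cable FI costs, the relaxation has integrality gap at most 16.*

### 2.5 Proof of Lemma 2.1.

We first build the two trees of Itai and Rodeh [13]. We maintain a list of nodes that begins and ends with a copy of $s$. Every other listed node appears once, and has a neighbor in $H$ somewhere before it and a neighbor somewhere after it. Initially the list is $(s,s)$.

For each terminal in turn, take a cycle of $H$ through that terminal and $s$, and view it as a path from the first copy of $s$ to the last. Each maximal run of unlisted nodes on this path joins two different entries $a,b$ of the list, named so that $a$ comes first. Insert the run immediately after $a$, in the order that leads from $a$ to $b$. This preserves the invariant, and at the end every terminal is listed.

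Give each listed node other than $s$ an earlier neighbor as its parent in $T_1$, and a later neighbor as its parent in $T_2$. Then $T_1$ and $T_2$ are trees rooted at $s$. Apart from $s$, the proper ancestors of a terminal $t$ in $T_1$ precede $t$ in the list, and those in $T_2$ follow it. So no node $z\notin\{s,t\}$ is an ancestor of $t$ in both trees.

Let $W_k$ be the depth-first tour of $T_k$, which traverses each tree edge twice. Between two visits to a node $z$, this tour stays in the subtree rooted at $z$. Thus $z$ can enclose $t$ on $W_k$ only if it is an ancestor of $t$ in $T_k$. The two tours are therefore independent. □

## 3. From single-sink to multi-commodity.

Now let the pairs be arbitrary, and fix $(x,f)$, $B$ and $L_i$ as in Section 2.4.

Call pair $i$ *cheap* if $d(s_i,t_i)\le B/h$. Route each cheap pair on its cheapest cycle. By (2), this costs at most
$$\sum_{i\text{ cheap}}(1+w_i)\,d(s_i,t_i)\ \le\ B+\sum_{i\text{ cheap}}w_iL_i. \tag{4}$$

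Every other pair satisfies $B/h<L_i\le B$, again by (2). In particular, $B>0$ if there is such a pair. These pairs fall into at most $\lceil\log h\rceil$ *classes*, where class $q\ge 1$ consists of those with $B/2^{q}<L_i\le B/2^{q-1}$.

For a pair $i$ that is not cheap, a *short cycle of $i$* is a cycle $Q\in\mathcal Q_i$ with $f_i(Q)>0$ and $c(Q)\le2L_i$. Let $E_i$ be the set of edges on the short cycles of $i$. For a set $K$ of such pairs, define
$$E(K)=\bigcup_{i\in K}E_i,\qquad \mathrm{vol}(K)=\sum_{e\in E(K)}c_ex_e\ \le\ B .$$

By Markov's inequality, the short cycles of $i$ carry at least half of $f_i$. Let $R_i$ be drawn from $f_i$, conditioned on being short. Then $R_i$ uses only edges of $E_i$, and $\Pr[e\in R_i]\le2x_e$. This has two consequences. First, $B/h<d(s_i,t_i)\le\mathbb E[c(R_i)]\le 2\,\mathrm{vol}(\{i\})$, so
$$\mathrm{vol}(\{i\})>\frac{B}{2h}. \tag{5}$$
Second, apply Corollary 2.1 to the pairs in $K$, with $y_e=2x_e$ on $E(K)$ and $y_e=0$ elsewhere. We obtain a subgraph $H_K$ that contains a cycle through each pair of $K$ and satisfies
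$$c(H_K)\le4\,\mathrm{vol}(K). \tag{6}$$

### 3.1 Finding junctions.

Put $\lambda=8\log h+20$.

**Lemma 3.1** *In polynomial time, one can partition the pairs that are not cheap into groups, and find a junction edge $e_K$ for each group $K$ and a subgraph $J_i$ for each $i\in K$, such that:*

*(a) $\sum_K\mathrm{vol}(K)\le 2B\lceil\log h\rceil$;*

*(b) $J_i$ is 2-connected, contains $s_i$, $t_i$ and $e_K$, and has $c(J_i)\le\lambda L_i$.*

*Proof.* We treat each class separately. Call two pairs $i,j$ of the class *adjacent* if $E_i\cap E_j\ne\varnothing$.

While ungrouped pairs remain, pick one, say $p$. Let $K_r$ be the ball of radius $r$ around $p$ in the adjacency graph of the ungrouped pairs. Take the least $r\ge1$ with
$$\mathrm{vol}(K_r)\le2\,\mathrm{vol}(K_{r-1}).$$
Make $K=K_r$ a group, call $K_{r-1}$ its *core*, and let $e_K$ be any edge of $E_p$. The choice of $r$ and (5) give $B\ge\mathrm{vol}(K_{r-1})>2^{r-1}B/(2h)$. Hence $r<\log h+2$.

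(a) No pair that is still ungrouped after this step is adjacent to a pair of the core. The cores of one class therefore have pairwise disjoint edge sets, and their volumes sum to at most $B$. So the volumes of the groups of that class sum to at most $2B$.

(b) For $i\in K$, take a path $p=i_0,i_1,\dots,i_\ell=i$ in the adjacency graph, with $\ell\le r$. Put $e_0=e_K$, and choose $e_a\in E_{i_{a-1}}\cap E_{i_a}$ for $1\le a\le\ell$. For $a=0,\dots,\ell-1$, list a short cycle of $i_a$ through $e_a$ and then a short cycle of $i_a$ through $e_{a+1}$. End the list with a short cycle of $i$ through $e_\ell$.

Consecutive cycles in this list share either both nodes of a pair or both ends of an edge. Their union $J_i$ is thus 2-connected, and it contains $s_i$, $t_i$ and $e_K$. There are at most $2r+1<2\log h+5$ cycles. Each costs at most $4L_i$, because all the pairs $i_a$ belong to the class of $i$. □

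### 3.2 Routing through a junction.

**Lemma 3.2** *Each group $K$ can be routed in polynomial time at cost at most $4\,c(H_K)+12\sum_{i\in K}w_i\,c(J_i)$.*

*Proof.* Each pair of $K$ lies on a cycle of $H_K$, and hence in a 2-connected block of $H_K$. Assign the pair to that block. Blocks are edge-disjoint, so it suffices to route the set $I$ of pairs assigned to a block $A$ at cost at most
$$4\,c(A)+12M,\qquad\text{where } M=\sum_{i\in I}w_i\,c(J_i).$$

If $\sum_{i\in I}w_i\le1$, route these pairs inside $A$, with one cable on each edge.

Otherwise, choose $j\in I$ with $c(J_j)$ least. Since the total weight exceeds 1, we have $c(J_j)\le M$. The graph $A\cup J_j$ is 2-connected, because $A$ and $J_j$ share $s_j$ and $t_j$. Subdivide $e_K$ by a new node $\sigma$. Consider the single-sink instance with sink $\sigma$ in which, for every $i\in I$, both $s_i$ and $t_i$ are terminals of weight $w_i$.

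Every terminal lies on a cycle with $\sigma$ in the subdivided graph $A\cup J_j$. Likewise, the subdivided $J_i$ shows that $d(\sigma,s_i)$ and $d(\sigma,t_i)$ are at most $c(J_i)$. Lemma 2.2 therefore routes this instance at cost at most
$$4\,(c(A)+M)+4\cdot2M=4\,c(A)+12M .$$

Now undo the subdivision. The cycles chosen for $s_i$ and for $t_i$ both contain the edge $e_K$. Their union is thus 2-connected, and contains a cycle through $s_i$ and $t_i$. Route pair $i$ on this cycle in place of those two. No load increases. □

We add the bound (4) for the cheap pairs to the bounds of Lemma 3.2 for all groups. By (6) and Lemma 3.1, the total cost is at most
$$\bigl(1+32\lceil\log h\rceil\bigr)B+12\lambda\sum_i w_iL_i\ \le\ 12\lambda\cdot\mathrm{LP}.$$
With (3), this proves:

**Theorem 3.1** *For single-cable buy-at-bulk with node-disjoint 1+1 protection, $h$ pairs and arbitrary demands, a deterministic polynomial-time algorithm finds a routing of cost at most $(96\log h+240)\,\mathrm{LP}$. In particular, the problem has an $O(\log h)$ approximation.*

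## 4. Conclusions.

With a single cable type, protection against a node failure needs little beyond the classical tools for unprotected routing. For one sink it is enough to partition two tours instead of one. For arbitrary pairs it is enough to grow balls in the support of a fractional solution.

We have not tried to optimize the constants, and the arguments have two limits. They use the fact that the fixed and incremental costs of an edge are proportional, so they do not cover non-uniform costs. They also rely on properties specific to 2-connectivity, and we do not know whether equally short proofs exist for three or more disjoint paths.
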